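# Limits of Window-Based tanh Neural Networks with Arbitrary Weights: Exact Sobolev Rate and Impact on PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds of De Ryck et al. and Girault et al. for *Physics-Informed Neural Networks* (PINNs) rest on two-hidden-layer `tanh` networks whose first layer uses a fixed finite set of directions. We find the best accuracy of such networks, with no restriction on the weights or on the first width. For fixed algebraic directions spanning $\mathbb R^d$, $d\ge2$, networks with $N$ second-layer neurons approximate the unit ball of $W^{m,p}$ in $W^{k,p}$, $k<m$, with an error of exact order $(N\ln N)^{-(m-k)/(d-1)}$. The exponent is the same for almost every fixed set of at least $d$ directions. In contrast, if the directions may depend on $N$, a bounded number of them gives any prescribed polynomial rate, provided that the first layer is wide enough. For the periodic Navier-Stokes equations in $d-1\ge2$ space dimensions, over a short time and with $W^{r,2}$ data, $r>(d-1)/2$, the optimal PINN loss with an axis-aligned first layer is $N^{-r/(d-2)}$ up to logarithms.

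**Keywords:** Lower bound · Sobolev space · Physics-informed neural network · `tanh` activation function · Ridge function.

## 1 Introduction

PINNs [21] solve a partial differential equation (PDE) by minimizing its residual over a class of neural networks. The residual involves derivatives, so their analysis calls for approximation bounds in Sobolev norms. For `tanh` networks, De Ryck, Lanthaler and Mishra [4] obtained such bounds by multiplying local polynomials by smooth windows. The construction was applied to the Navier-Stokes equations in [3] and refined by Girault, Emonet, Habrard, Patracone and Sebban [8]. With windows of length $\delta$, it uses $O(\delta^{-1})$ neurons in the first hidden layer and $N\asymp\delta^{-d}$ in the second. Its $W^{k,2}$ error on the unit ball of $W^{m,2}$ is
$$O\big(\delta^{m-k}\ln^k(1/\delta)\big)=O\big(N^{-(m-k)/d}\ln^kN\big).\tag{1}$$
The gain in [8] comes from a better choice of windows. We ask how much can be gained from any choice of windows, any number of them, and any weights in the later layers.

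*Upper bounds* with other architectures are well developed. One hidden layer of width $N$ gives the rate $N^{-m/d}$ in $L^p$ [18]. Constant-depth smooth networks are studied in [13], and deeper `tanh` networks of width $N$ reach $N^{-2(m-k)/d}$ up to logarithms [24]. For deep ReLU networks, rates with a logarithmic gain in the width are given in [19].

*Lower bounds* for `tanh` are harder when the weights are unbounded. This case matters here, because the networks of [3,4,8] compute products by cancellation between large weights. With one hidden layer, a network is a rational function of its exponentiated weights on a grid [2], and a nearly optimal bound is known [16]. With two hidden layers, the available general tool is the $O(W^2U^2)$ bound on the VC dimension for $W$ weights and $U$ neurons [10]. For $k=0$ and the widths above, it only excludes errors below order $\delta^{(4+2/d)m}$, and it deteriorates as windows are added.

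We use a feature shared by the networks of [3,4,8]: the weight vectors of their first layer point in a fixed finite set of directions. We prove three results.

1. For fixed algebraic directions that span the space, the **exact order of approximation** with arbitrary weights is $(N\ln N)^{-(m-k)/(d-1)}$. Within this class, the exponent in (1) can be multiplied by $d/(d-1)$ and by no more.
2. **Bounding the number of directions does not suffice.** A bounded number of slightly tilted copies of one axis, chosen according to $N$, gives any prescribed polynomial rate in $N$ when the first width is free.
3. For the Navier-Stokes equations over a short time, we determine the **optimal PINN loss up to logarithms**, for fixed algebraic directions that include the axes.

Sec. 2 introduces the networks and notations, and sec. 3 presents the three results. Their proofs rely on the counting arguments of sec. 4 and the constructions of sec. 5.

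## 2 Preliminary Background and Notations

### 2.1 Window-Based Networks

Let $\sigma=\tanh$ and $\Omega=[0,1]^d$. A *ridge function* of direction $\mathbf w$ has the form $\psi(\mathbf w\cdot\mathbf x)$, and $\psi$ is its *profile*.

**Definition 1.** *Let $\mathcal W$ be a finite nonempty set of nonzero vectors of $\mathbb R^d$. The class $\mathcal N(N,\mathcal W)$ consists of the networks*
$$\hat f(\mathbf x)=c_0+\sum_{j=1}^Nc_j\,\sigma\Big(b_j+\sum_{i=1}^{N_1}a_{ji}\,\sigma(\alpha_i\,\mathbf w_i\cdot\mathbf x+\beta_i)\Big),\qquad\mathbf w_i\in\mathcal W,$$
*where $N_1$ and all the real numbers $c_j,b_j,a_{ji},\alpha_i,\beta_i$ are arbitrary. Its approximation error is*
$$\mathcal E(N,\mathcal W)=\sup_{\|f\|_{W^{m,p}(\Omega)}\le1}\ \inf_{\hat f\in\mathcal N(N,\mathcal W)}\|f-\hat f\|_{W^{k,p}(\Omega)}.$$

We call $\mathcal W$ *algebraic* if each of its elements is a multiple of a vector with algebraic coordinates.

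In [3,4,8], the window neurons point along the axes. The other first-layer neurons approximate monomials, and they point along vectors of nonnegative integers with sum at most $m-1$ [4, lem. 3.5 and cor. 3.6]. These networks therefore belong to $\mathcal N(N,\mathcal W)$ for one algebraic set $\mathcal W$ that does not depend on $\delta$ or $f$.

### 2.2 Notations

- $d\ge2$ is the input dimension, $0\le k<m$ are integers, and $1\le p\le\infty$.
- $N\ge2$ is the second width, $N_1$ the first width, and $q=|\mathcal W|$.
- $\|\cdot\|_p$ is the entrywise $\ell^p$ norm of an array.
- $c,C$ are positive constants that depend on the fixed parameters of a statement, but not on $N$ or the target function.
- $B$ is the cardinal B-spline of order $\mu\ge m+2$. It is of class $C^{\mu-2}$, has support $[0,\mu]$, and satisfies $\sum_{i\in\mathbb Z}B(\cdot-i)=1$.
- $S_j\mathbf a=\sum_{\mathfrak i}a_{\mathfrak i}\prod_{l=1}^dB(2^jx_l-\mathfrak i_l)$, where $-\mu<\mathfrak i_l<2^j$, is a spline of level $j$.

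We use the standard spline expansion [5]. Every $f$ in the unit ball of $W^{m,p}(\Omega)$ can be written as
$$f=\sum_{j\ge0}S_j\mathbf a_j,\qquad\|\mathbf a_j\|_p\le C2^{j(d/p-m)}.\tag{2}$$
The supports of the B-splines have bounded overlap, so for every array $\mathbf a$,
$$\|S_j\mathbf a\|_{W^{k,p}(\Omega)}\le C2^{j(k-d/p)}\|\mathbf a\|_p.\tag{3}$$
Thus the sum of the levels $j\le J$, which is itself a spline of level $J$, approximates $f$ within $C2^{-J(m-k)}$ in $W^{k,p}(\Omega)$.

## 3 Approximation Bounds for Sobolev Functions

### 3.1 Exact Order for Fixed Directions

**Theorem 1.** *Let $d\ge2$, $0\le k<m$, $1\le p\le\infty$ and $\varepsilon>0$. The following hold with constants that may depend on $\mathcal W$.*

*(i) If $\mathcal W$ spans $\mathbb R^d$, then*
$$\mathcal E(N,\mathcal W)\le C\,(N\ln N)^{-\frac{m-k}{d-1}},$$
*and this bound is attained with $N_1\le CN^{1/(d-1)+\varepsilon}$.*

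*(ii) If $\mathcal W$ is algebraic,*
$$\mathcal E(N,\mathcal W)\ge c\,(N\ln N)^{-\frac{m-k}{d-1}}.$$

*(iii) For every $q$ and Lebesgue-almost every $\mathcal W\in(\mathbb R^d)^q$,*
$$\mathcal E(N,\mathcal W)\ge c\,N^{-\frac{m-k}{d-1}-\varepsilon}.$$

For the directions and the second width $N\asymp\delta^{-d}$ of [8], the best possible error is therefore of order
$$\Big(\frac{\delta^d}{\ln(1/\delta)}\Big)^{\frac{m-k}{d-1}}.$$
Compared with (1), the exponent is larger and the logarithm becomes a gain. Our first layer is wider than that of [8], but for $d\ge3$ it is still negligible next to $N$. In that case the theorem also gives the exact order in the total number of neurons. We do not bound the weights used in (i).

The closest result we know concerns sums of products of univariate functions, for which Malykhin [17] obtained sharp lower bounds on mixed smoothness classes by counting sign patterns. Lem. 1 follows the same principle. The logarithm in (ii) comes from the degree of the polynomials that are counted, and (i) shows that it cannot be removed.

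The proof uses lemmas from sec. 4 and sec. 5.

*Proof.* Statements (ii) and (iii) follow from lem. 1 and parts (a) and (b) of lem. 2.

For (i), choose $d$ independent vectors in $\mathcal W$. After extending $f$ to $\mathbb R^d$ and making an affine change of variables, we may assume that they are the axes and that $\|f\|_{W^{m,p}}\le1$. Let $J$ be large and keep the levels $j\le J$ of (2).

*Compression.* Fixing $\mathfrak i_3,\dots,\mathfrak i_d$ cuts $\mathbf a_j$ into $O(2^{j(d-2)})$ square matrices of size $2^j+\mu-1$. Apply lem. 4 to each of them, with accuracy $\zeta_j=2^{-(m+1)(J-j+1)}$. By (2) and (3), the resulting error is at most
$$C\sum_{j\le J}\zeta_j2^{-j(m-k)}\le C2^{-J(m-k)}.$$
The number of elementary matrices used is at most
$$C\sum_{j\le J}2^{j(d-1)}\frac{J-j+1}{j+1}\le C\frac{2^{J(d-1)}}J.\tag{4}$$

*One elementary matrix.* Let its entries be $u_iv_{i'}\mathbf 1[\gamma_i=\gamma'_{i'}]$. Split $i$ and $i'$ according to their residues modulo $2\mu$, which multiplies (4) by a constant. For one pair of residues, set
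$$\chi_1(y)=\sum_iu_iB(2^jy-i),\qquad\chi_2(y)=\sum_{i'}v_{i'}B(2^jy-i'),$$
and $\chi_l(y)=B(2^jy-\mathfrak i_l)$ for $l\ge3$.

Let $\Gamma$ be the univariate spline of level $j$ whose coefficient is $\gamma_i$ at all indices within distance $\mu-1$ of a retained index $i$, and zero elsewhere. Then $\Gamma=\gamma_i$ on the support of $B(2^j\cdot-i)$. Define $\Gamma'$ in the same way from $\gamma'$. Choose $y_0$ with $\sigma^{(d)}(y_0)\ne0$ and consider
$$\frac{\sigma^{(d)}\big(y_0+2^J\Gamma(x_1)-2^J\Gamma'(x_2)\big)}{\sigma^{(d)}(y_0)}\prod_{l=1}^d\chi_l(x_l).\tag{5}$$
This is a spline of level $j$. Its coefficient is $u_iv_{i'}$ if $\gamma_i=\gamma'_{i'}$. Otherwise it is $O(|u_iv_{i'}|e^{-2^J})$, since $|\sigma^{(d)}(y)|\le Ce^{-2|y|}$ and the labels are integers. By (3), the sum of all the terms (5) is within $C2^{-J(m-k)}$ of $f$.

*Polynomial profiles.* Every profile in (5) is a spline of level at most $J$ with coefficients $O(2^{dJ})$. Its derivative of order $i\le\mu-2$ is thus $O(2^{(d+i)J})$. Apply Jackson's theorem to the $m$-th derivative and integrate $m$ times. This gives a polynomial of degree $n=\lceil2^{(1+\varepsilon/2)J}\rceil$ whose $C^m[0,1]$ distance to the profile is
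$$O\big(2^{(d+m)J-\varepsilon(\mu-2-m)J/2}\big).$$
By the product and chain rules, replacing all the profiles changes the sum by at most $C2^{C_1J}$ times this quantity, where $C_1$ depends only on $d$ and $m$. We fix $\mu$ large enough for the change to be $O(2^{-Jm})$.

By lem. 3, the new sum is a $C^m$ limit of networks with $N_1=dn$ and at most $C2^{J(d-1)}/J$ second-layer neurons. We can therefore take $2^J\asymp(N\ln N)^{1/(d-1)}$, which proves (i) for large $N$. For bounded $N$, the zero network suffices. □

*Remark 1.* The lower bounds do not use the activation of the first layer. They hold when the input of each second-layer neuron is any sum of $C^k$ ridge functions with directions in $\mathcal W$. This covers windows built from any sufficiently smooth step function, or from deep univariate subnetworks.

### 3.2 Directions that Depend on the Width

For sums of ridge functions, the optimal rate is determined by the number of directions [15,7]. In view of thm. 1(iii), one might expect the exponent $(m-k)/(d-1)$ to be a barrier whenever $q$ is bounded. It is not.

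**Theorem 2.** *Let $d\ge2$, $0\le k<m$ and $1\le p\le\infty$.*

*(i) Let $b\ge2$ be an integer. For every $N$ there is a set $\mathcal W_N$ of at most $d+2b^{d-1}$ rational directions such that*
$$\mathcal E(N,\mathcal W_N)\le C\,N^{-\frac{m-k}{d-1}\cdot\frac{\log_2(2b)}4}.$$
*It consists of the axes and of vectors arbitrarily close to the first axis.*

*(ii) Every set $\mathcal W$ of $q$ real directions satisfies*
$$\mathcal E(N,\mathcal W)\ge c\,(N\ln N)^{-(m-k)\lceil q/(d-1)\rceil},$$
*where $c$ depends only on $d,m,k,p,q$.*

The best exponent available with $q$ directions is therefore finite, but it tends to infinity with $q$. In particular, the constant in thm. 1(ii) cannot be made to depend on $\mathcal W$ through $q$ alone. Statement (i) concerns the second width only, and we give no bound on its first width.

*Proof.* Statement (ii) follows from lem. 1 and lem. 2(c).

For (i), let $\mu=m+2$, $G=2\mu+1$, $M=(2b)^\ell$ and $J=\lfloor\log_2M\rfloor$. Approximate $f$ within $CM^{-(m-k)}$ by a spline of level $J$. Splitting each index according to its residue modulo $G$ gives $G^d$ functions of the form
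$$\sum_{0\le j_1,\dots,j_d<M}c_{j_1\dots j_d}\prod_{l=1}^dB(2^Jx_l-i_l-Gj_l).$$

Apply lem. 5 to the variables $(x_1,x_2)$, with coefficients in the space of splines in $x_3,\dots,x_d$. Each resulting term contains a comb in the variable $s=x_1+\eta x_2$. Expanded in the B-splines of $x_3$, this comb again has the form required by lem. 5, now in the variables $(s,x_3)$. Continue up to $x_d$, using in each round the same $b$ numbers $\eta$ for all terms.

After $d-1$ rounds, the spline is exactly a sum of at most $C16^{\ell(d-1)}$ products of $2d-1$ ridge functions. Their directions are the axes and the vectors $(1,\eta^{(2)},\dots,\eta^{(l)},0,\dots,0)$ for $2\le l\le d$. These directions do not depend on $f$, and their number is at most $d+b+\dots+b^{d-1}\le d+2b^{d-1}$.

By lem. 3, $C16^{\ell(d-1)}$ second-layer neurons give an error of at most $C(2b)^{-\ell(m-k)}$. It remains to take the largest $\ell$ that $N$ allows. □

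### 3.3 Impact on PINNs for the Navier-Stokes Equations

Let $D=d-1$ be the space dimension, $Q=[0,1]^D$ and $\Omega_T=Q\times[0,T]$. For a viscosity $\nu>0$, a density $\rho>0$, a velocity network $\hat u$ and a pressure network $\hat{\mathsf p}$, the residuals are
$$\widehat R_1=\partial_t\hat u+(\hat u\cdot\nabla)\hat u+\rho^{-1}\nabla\hat{\mathsf p}-\nu\Delta\hat u,\qquad\widehat R_2=\nabla\cdot\hat u.$$
We add the three quantities bounded in [8, thm. 2] and set
$$\mathcal L(N,\mathcal W)=\sup_{u_0}\inf_{\hat u,\hat{\mathsf p}}\Big(\|\widehat R_1\|_{L^2(\Omega_T)}+\|\widehat R_2\|_{L^2(\Omega_T)}+\|\hat u(\cdot,0)-u_0\|_{L^2(Q)}\Big).$$
The supremum is over periodic divergence-free fields with $\|u_0\|_{W^{r,2}(\mathbb T^D)}\le1$. The infimum is over $\hat u_1,\dots,\hat u_D,\hat{\mathsf p}\in\mathcal N(N,\mathcal W)$.

**Theorem 3.** *Let $d\ge3$ and let $r>(d-1)/2$ be an integer. There is $T=T(d,r,\nu)>0$ such that, for every algebraic $\mathcal W$ containing the axes and all large $N$,*
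$$c\,(N\ln N)^{-\frac r{d-2}}\le\mathcal L(N,\mathcal W)\le C\Big(\frac N{\ln^2N}\Big)^{-\frac r{d-2}}.$$
*The upper bound is attained with $N_1\le N$.*

The proof is in appendix A. The bound of [8] has exponent $(m-2)/d$ in $N$ under the assumption $r>d/2+2m$, so its exponent is below $r/(2d)$. For planar flows ($d=3$), thm. 3 gives the exponent $r$, which is more than six times larger and is optimal for these directions.

## 4 Sample Sets with Few Projections

After exponentiation, the input of a second-layer neuron is a product of ridge functions. On a finite set $X$, the network is thus a rational function of the values of these factors. There are few such values when the projections $\mathbf w\cdot X$ are small. This description is exact, so the size of the weights plays no role.

**Definition 2.** *A finite nonempty set $X$ is an $(N,h)$-sample for $\mathcal W$ if the cubes $\mathbf x+[-h/2,h/2]^d$, $\mathbf x\in X$, lie in $\Omega$ and have disjoint interiors, and if*
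$$|X|\ge10(k+3)\,NS\ln(8e|X|),\qquad\text{where }S=\sum_{\mathbf w\in\mathcal W}|\mathbf w\cdot X|.\tag{6}$$

We use Warren's theorem [22] in the form given in [9]: if $M\ge P$, then $M$ real polynomials of degree at most $\Delta$ in $P$ variables have at most $(8e\Delta M/P)^P$ sign vectors in $\{-1,0,1\}^M$.

**Lemma 1.** *If $\mathcal W$ has an $(N,h)$-sample, then $\mathcal E(N,\mathcal W)\ge c\,h^{m-k}$, where $c$ depends only on $d,m,k,p$.*

*Proof.* Let $M=|X|$ and $P=(k+3)NS$. Every $\hat f\in\mathcal N(N,\mathcal W)$ can be written as
$$\hat f=c_0+\sum_{j=1}^Nc_j\Big(1-\frac2{1+E_j}\Big),\qquad E_j(\mathbf x)=\prod_{\mathbf w\in\mathcal W}E_{j,\mathbf w}(\mathbf w\cdot\mathbf x),$$
with positive profiles $E_{j,\mathbf w}$. For a shift $\mathbf z$, treat the $c_j$ and the numbers
$$E_{j,\mathbf w}^{(i)}(s+\mathbf w\cdot\mathbf z),\qquad0\le i\le k,\quad s\in\mathbf w\cdot X,$$
as independent variables. There are $(k+1)NS+N+1\le P$ of them.

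For $\mathbf x\in X$ and $i\le k$, the value $\partial_1^iE_j(\mathbf x+\mathbf z)$ is a polynomial of degree at most $q$ in these variables. Hence the value at $\mathbf x+\mathbf z$ of
$$\partial_1^k\hat f\cdot\prod_{j=1}^N(1+E_j)^{k+1}$$
is a polynomial of degree at most $(k+1)qN+1\le P$. It has the sign of $\partial_1^k\hat f(\mathbf x+\mathbf z)$, and the polynomial itself depends neither on $\hat f$ nor on $\mathbf z$. By Warren's theorem and (6), as $\hat f$ and $\mathbf z$ vary, the vector $(\operatorname{sign}\partial_1^k\hat f(\mathbf x+\mathbf z))_{\mathbf x\in X}$ takes at most $(8eM)^P\le e^{M/10}$ values.

By Hoeffding's inequality, each of these vectors is within Hamming distance $M/4$ of at most $2^Me^{-M/8}$ elements of $\{-1,1\}^X$. Some $\boldsymbol\epsilon\in\{-1,1\}^X$ therefore differs from every one of them in more than $M/4$ places.

Fix any $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial_1^k\varphi=1$ on $[-\frac14,\frac14]^d$, and let
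$$f=h^k\sum_{\mathbf x\in X}\epsilon_{\mathbf x}\,\varphi\Big(\frac{\cdot-\mathbf x}h\Big),\qquad\text{so that}\quad\|f\|_{W^{m,p}}\le Ch^{k-m}(Mh^d)^{1/p}.\tag{7}$$
For every $\hat f$ and every $\mathbf z\in[-h/4,h/4]^d$, we have $|\partial_1^k(f-\hat f)|\ge1$ at more than $M/4$ points of $X+\mathbf z$. Integrating over $\mathbf z$ shows that this inequality holds on a set of measure at least $2^{-d-2}Mh^d$. Thus $\|f-\hat f\|_{W^{k,p}}\ge c(Mh^d)^{1/p}$, and we divide by the norm in (7). □

The sets in (a) and (b) below are the usual examples of sets with small sums of dilates (see Konyagin and Łaba [12]). We also need their points to be well separated.

**Lemma 2.** *An $(N,h)$-sample for $\mathcal W$ exists with:*

*(a) $h\ge c(N\ln N)^{-1/(d-1)}$, if $\mathcal W$ is algebraic;*

*(b) $h\ge cN^{-1/(d-1)-\varepsilon}$, for almost every $\mathcal W\in(\mathbb R^d)^q$ and every $\varepsilon>0$;*

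*(c) $h\ge c(N\ln N)^{-\lceil q/(d-1)\rceil}$, for every $\mathcal W$, where $c$ depends only on $d,k,q$.*

*Proof.* Let $\mathbf x_0$ be the center of $\Omega$. In (a) and (b) we construct a set $A_K\subset[-C_0K,C_0K]$ and take $X=\mathbf x_0+(4C_0K)^{-1}A_K^d$.

(a) Rescale the vectors so that their coordinates are algebraic integers in a real number field of degree $\kappa$, with integral basis $\omega_1,\dots,\omega_\kappa$. Let
$$A_K=\Big\{\sum_ik_i\omega_i:\ k_i\in\mathbb Z,\ |k_i|\le K\Big\}.$$
A nonzero difference of two elements has field norm at least $1$ in absolute value, and its conjugates are $O(K)$. Its absolute value is therefore at least $cK^{1-\kappa}$, and we can take $h=cK^{-\kappa}$. Moreover $\mathbf w\cdot A_K^d\subset A_{CK}$. Thus $S\le CK^\kappa$ and $|X|=(2K+1)^{\kappa d}$, so (6) holds for some $K$ with $K^{\kappa(d-1)}\asymp N\ln N$.

(b) Let $\boldsymbol\omega\in\mathbb R^{qd}$ list the coordinates of $\mathcal W$. Let $n_s=\binom{s+qd}{qd}$ be the number of monomials of degree at most $s$ in $qd$ variables.

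The Kleinbock-Margulis theorem [11] states that if $1,g_1,\dots,g_n$ are analytic and linearly independent on a connected open set, then almost every point $\mathbf g(\boldsymbol\omega)$ is not very well approximable. That is, for each $\epsilon>0$, only finitely many $\mathbf a\in\mathbb Z^n$ satisfy $\operatorname{dist}(\mathbf a\cdot\mathbf g(\boldsymbol\omega),\mathbb Z)\le\|\mathbf a\|_\infty^{-n-\epsilon}$. Apply it to the nonconstant monomials, with $\epsilon=1$. For almost every $\boldsymbol\omega$ and every $s$, we obtain
$$|P(\boldsymbol\omega)|\ge cH^{-n_s}$$
for all nonzero integer polynomials $P$ of degree at most $s$ with coefficients bounded by $H$.

Let $A_K$ be the set of values $P(\boldsymbol\omega)$ of the integer polynomials of degree at most $s$ with coefficients bounded by $K$. Then $|X|=(2K+1)^{dn_s}$, and we can take $h=cK^{-n_s-1}$. Each element of $\mathbf w\cdot A_K^d$ is the value of an integer polynomial of degree at most $s+1$ with coefficients bounded by $dK$, so $S\le CK^{n_{s+1}}$. For large $s$, (6) holds with $K\asymp N^{1/(dn_s-n_{s+1}-1)}$. The claim follows since
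$$\frac{n_s+1}{dn_s-n_{s+1}-1}\longrightarrow\frac1{d-1}\qquad(s\to\infty).$$

(c) Divide $\mathcal W$ into $s=\lceil q/(d-1)\rceil$ groups of at most $d-1$ vectors. Let $\mathbf v_i$ be a unit vector orthogonal to group $i$, and take
$$X=\Big\{\mathbf x_0+\sum_{i=1}^sk_i(4K)^{-i}\mathbf v_i:\ k_i\in\{0,\dots,K-1\}\Big\}.$$
These $K^s$ points are within $1/3$ of $\mathbf x_0$. Considering the first index at which two of them differ shows that they are at least $\frac23(4K)^{-s}$ apart. We can thus take $h=(4K)^{-s}/(3\sqrt d)$. Each projection ignores one $k_i$, so $S\le qK^{s-1}$, and (6) holds for some $K\asymp N\ln N$. □

## 5 Products of Ridge Functions

### 5.1 Realization by tanh Networks

The first lemma uses finite differences of the activation, as in [18,4].

**Lemma 3.** *Let $\mathbf w_1,\dots,\mathbf w_s\in\mathcal W$, and let the profiles $\chi_l,\psi_{\mathbf w}$ be of class $C^m$. On any compact box, the function*
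$$\sigma^{(s)}\Big(\sum_{\mathbf w\in\mathcal W}\psi_{\mathbf w}(\mathbf w\cdot\mathbf x)\Big)\prod_{l=1}^s\chi_l(\mathbf w_l\cdot\mathbf x)$$
*is a $C^m$ limit of networks in $\mathcal N(2^s,\mathcal W)$. So is the product alone. If all profiles are polynomials of degree at most $n$, then $n$ first-layer neurons per direction suffice, and any finite number of such functions can share them.*

*Proof.* Write $g$ for the argument of $\sigma^{(s)}$. We have
$$\eta^{-s}\sum_{I\subset\{1,\dots,s\}}(-1)^{s-|I|}\sigma\Big(g+\eta\sum_{l\in I}\chi_l\Big)=\prod_l\chi_l\int_{[0,1]^s}\sigma^{(s)}\Big(g+\eta\sum_lt_l\chi_l\Big)d\mathbf t,$$
which converges in $C^m$ to the required function as $\eta\to0$. Taking $g$ constant with $\sigma^{(s)}(g)\neq0$ gives the product alone.

Polynomials are dense in $C^m$, so it remains to approximate a polynomial $P$ of degree at most $n$. Fix distinct knots $a_1,\dots,a_n$, and put $u=e^{2\alpha y}$ and $u_i=e^{2\alpha a_i}$. Then $\sigma(\alpha(y-a_i))=1-2u_i/(u+u_i)$. By partial fractions,
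$$P\Big(\frac{u-1}{2\alpha}\Big)\prod_{i=1}^n\frac2{u+u_i}$$
is a linear combination of $1$ and these $n$ neurons. As $\alpha\to0$, it converges to $P(y)$ with all its derivatives on compact sets. □

### 5.2 The Logarithmic Gain

**Definition 3.** *An $M\times M$ matrix is* elementary *if its entries are $u_iv_j\mathbf 1[\gamma_i=\gamma'_j]$, for real $u_i,v_j$ and labels $\gamma_i,\gamma'_j\in\{0,\dots,M\}$.*

Pudlák and Rödl [20] showed that $O(M/\ln M)$ such matrices with entries in $\{0,1\}$ cover any Boolean matrix. Grouping columns by patterns goes back to Lupanov [14]. We need an approximate version for real matrices.

**Lemma 4.** *Let $M\ge2$ and $0<\zeta\le1$. For every real $M\times M$ matrix $\mathbf A$, there is a sum $\tilde{\mathbf A}$ of at most $CM\ln(3/\zeta)/\ln M$ elementary matrices with $\|\mathbf A-\tilde{\mathbf A}\|_p\le\zeta\|\mathbf A\|_p$. Their factors satisfy $|u_i|\le\|\mathbf A\|_p$ and $|v_j|\le1$, and $C$ is absolute.*

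*Proof.* Let $L=\lfloor\ln M/(2\ln(3/\zeta))\rfloor$. If $L=0$, use one elementary matrix per column. Otherwise, form $\lfloor M/L\rfloor$ groups of $L$ columns, and call the restriction of a row to a group a *piece*.

Choose a $\zeta$-net $\mathcal D$ of the unit sphere of $(\mathbb R^L,\|\cdot\|_p)$, with $|\mathcal D|\le(3/\zeta)^L\le\sqrt M$. Give each piece $\mathbf a$ a *type* $\mathbf t\in\mathcal D$ such that $\|\mathbf a-\|\mathbf a\|_p\mathbf t\|_p\le\zeta\|\mathbf a\|_p$.

We treat pieces in rounds. A row is *busy* if it has more than $\sqrt M\ln M$ untreated pieces. Assign independent uniform types to the groups. For a busy row, the probability that no untreated piece has the type assigned to its group is less than $1/M$. So there is an assignment for which every busy row has such a match.

Let $\mathbf v$ concatenate the assigned types, and let $\gamma'_j$ be the group of column $j$. For a busy row $i$, let $\gamma_i$ be the group of one matching piece and $u_i$ the norm of that piece. Set all other factors and labels to zero. This elementary matrix approximates one new piece in each busy row with relative error $\zeta$, and it vanishes elsewhere.

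After at most $M/L$ rounds, no row is busy. Each row then has at most $L(\sqrt M\ln M+1)$ untreated entries, counting the ungrouped columns. A matrix with at most one nonzero entry per row is elementary, with $v_j=1$ and $\gamma'_j=j$, so these entries can be represented exactly. The total number of matrices is at most
$$M/L+L(\sqrt M\ln M+1)\le CM\ln(3/\zeta)/\ln M.\qquad\square$$

### 5.3 Tilted Windows

For small $\eta$, the number $x+\eta y$ determines the leading digits of $x$. It also determines the sum of $y$ and a number $\theta$ formed from later digits of $x$. A ridge function can therefore evaluate a polynomial in the digits of $y$ at a shifted point, and a Taylor expansion corrects the shift. The next direction has a much smaller tilt, so it determines $\theta$ and can treat the remainder.

This use of low-degree terms and derivatives is inspired by protocols for the addressing function [1] and for private information retrieval [23].

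For a real vector space $E$, an *$E$-valued comb* is a finite sum $\sum_ue_u\beta_u$, where $e_u\in E$ and the functions $\beta_u\in C^m(\mathbb R)$ have pairwise disjoint compact supports.

**Lemma 5.** *Let $G=2\mu+1$, $M=(2b)^\ell$ and $\phi_j(y)=B(\lambda y-i_0-Gj)$, with $\lambda>0$ and $i_0\in\mathbb Z$. Let $\beta_u\in C^m(\mathbb R)$ be finitely many functions with pairwise disjoint compact supports, and let $c_{uj}\in E$. Then*
$$H(x,y)=\sum_u\sum_{j=0}^{M-1}c_{uj}\,\beta_u(x)\phi_j(y)$$
*is a sum of at most $2G^b16^\ell$ terms*
$$a(y)\,\beta(x)\,\Gamma(x+\eta y),\qquad\eta\in\{\eta_1,\dots,\eta_b\},$$
*where $a,\beta\in C^m(\mathbb R)$ and $\Gamma$ is an $E$-valued comb. Only the coefficients of the combs depend on the $c_{uj}$. The $\eta_i$ can be chosen positive, rational, arbitrarily small, and common to any finite family of such sums.*

*Proof.* Every integer $0\le j<M$ has a unique decomposition $j=j^0+j'$ such that, in base $2b$, the digits of $j^0$ lie in $\{0,b\}$ and those of $j'$ in $\{0,\dots,b-1\}$. Write $\mathbf j\in\mathbb R^\ell$ for the digit vector of $j'$.

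Split $H$ according to the $2^\ell$ values of $j^0$, and restrict $j$ to one of these classes from now on. Let $a=\sum_j\phi_j$. By interpolation, $c_{uj}=P_u(\mathbf j)$ for $E$-valued polynomials $P_u$ of total degree at most $\ell(b-1)$.

*Claim.* If all $P_u$ have degree at most $\Delta$, then for every small enough $\eta>0$ the function $\sum_{u,j}P_u(\mathbf j)\beta_u(x)\phi_j(y)$ is the sum of:

- at most $G8^\ell$ terms $a(y)\beta(x)\Gamma(x+\eta y)$;
- $G$ functions of the same form as itself, with polynomials of degree at most $\Delta-\ell-1$.

A polynomial of negative degree is zero. Apply the claim $b$ times, with one $\eta_i$ at step $i$ for all the functions present. Nothing then remains, and the number of terms is at most $2^\ell8^\ell(G+\dots+G^b)\le2G^b16^\ell$. It is therefore enough to prove the claim.

Take $\eta$ so small that the sets $\operatorname{supp}\beta_u+\eta\operatorname{supp}a$ are pairwise disjoint. Decompose $\beta_u$ into the finitely many nonzero functions
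$$\beta_{u,v}(x)=\beta_u(x)B(\lambda x/\eta-v),\qquad v\in\mathbb Z.$$
Write $v=v_0+Gv_1$ with $0\le v_0<G$. Let $\theta=v_1\bmod M$, decompose $\theta=\theta^0+\theta'$ as above, and let $\boldsymbol\theta$ be the digit vector of $\theta'$. Taylor's formula gives
$$P_u(\mathbf j)=\sum_{\mathfrak a\in\mathbb N^\ell}\frac{(-\boldsymbol\theta)^{\mathfrak a}}{\mathfrak a!}\,\partial^{\mathfrak a}P_u(\mathbf j+\boldsymbol\theta).\tag{8}$$
Multiply (8) by $\beta_{u,v}(x)\phi_j(y)$ and sum over $u,v,j$.

For fixed $(u,v)$, the terms with $|\mathfrak a|>\ell$ form a polynomial in $\mathbf j$ of degree at most $\Delta-\ell-1$. For fixed $v_0$, the functions $\beta_{u,v}$ have disjoint supports. These terms thus give the $G$ remainders in the claim.

For the other terms, fix $v_0$, $\theta^0$ and $\mathfrak a$ with $|\mathfrak a|\le\ell$. There are $G2^\ell\binom{2\ell}\ell\le G8^\ell$ choices, and $v$ is restricted accordingly. Let $x\in\operatorname{supp}\beta_{u,v}$, $y\in\operatorname{supp}\phi_j$ and $s=x+\eta y$. By the choice of $\eta$, the number $s$ determines $u$. Moreover,
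$$\lambda s/\eta\in v_0+i_0+G(v_1+j)+[0,2\mu].$$
Since $G>2\mu$, the number $s$ determines $v_1+j$, and hence $\theta'+j'$ modulo $M$. The addition $\theta'+j'$ has no carries, so $s$ determines the vector $\mathbf t=\mathbf j+\boldsymbol\theta$.

It follows that the compact sets
$$Z_{u,\mathbf t}=\bigcup_{v,j:\ \mathbf j+\boldsymbol\theta=\mathbf t}\big(\operatorname{supp}\beta_{u,v}+\eta\operatorname{supp}\phi_j\big)$$
are pairwise disjoint. Choose smooth functions $\gamma_{u,\mathbf t}$ with disjoint compact supports and equal to $1$ on $Z_{u,\mathbf t}$. Set
$$\beta=\sum_{u,v}\frac{(-\boldsymbol\theta)^{\mathfrak a}}{\mathfrak a!}\beta_{u,v},\qquad\Gamma=\sum_{u,\mathbf t}\partial^{\mathfrak a}P_u(\mathbf t)\,\gamma_{u,\mathbf t}.$$
The contribution of $(v_0,\theta^0,\mathfrak a)$ is exactly $a(y)\beta(x)\Gamma(x+\eta y)$, which proves the claim. □

## 6 Conclusion

For the directions used by the window constructions of [3,4,8], the order $(N\ln N)^{-(m-k)/(d-1)}$ is attainable, and no number of windows or choice of weights improves it. The same lower bound determines the optimal short-time Navier-Stokes loss up to logarithms. The barrier depends on the directions being fixed, since small tilts adapted to $N$ remove it.

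Two questions remain open. With $q$ free directions, we only know that the best exponent grows at least like $\ln q$ and at most like $q$. When every first-layer neuron has its own direction, our method does not give a sharp lower bound for arbitrary weights.

## A Proof of the Navier-Stokes Bounds

*Proof (thm. 3). Lower bound.* The function $\hat u_1(\cdot,0)$ is a network on $Q$ whose directions are the nonzero spatial parts of the vectors of $\mathcal W$. These are algebraic. Apply lem. 2(a) and the proof of lem. 1 in dimension $D$, with $k=0$, $m=r$ and $p=2$.

Choose $\varphi=\partial_2\psi$, where $\psi\in C_c^\infty((-\frac12,\frac12)^D)$ equals $x_2$ on $[-\frac14,\frac14]^D$. The function (7) is then the first component of
$$\sum_{\mathbf x\in X}\epsilon_{\mathbf x}\,(\partial_2\psi,-\partial_1\psi,0,\dots,0)\Big(\frac{\cdot-\mathbf x}h\Big).$$
This field is divergence-free, extends periodically, and satisfies the norm bound in (7). After normalization, the initial error alone is at least $ch^r\ge c(N\ln N)^{-r/(D-1)}$.

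*Galerkin solution.* Let $R$ be a large integer, $\Pi_R$ the projection onto the frequencies $\|\boldsymbol\xi\|_\infty\le R$, and $\mathbb P$ the Leray projection. In this proof $\|\cdot\|_r$ is the Fourier norm of $W^{r,2}(\mathbb T^D)$, which is an algebra because $r>D/2$. Define
$$\partial_tv=\nu\Delta v-\mathbb P\Pi_R\operatorname{div}(v\otimes v),\qquad v(0)=\Pi_Ru_0,$$
$$\mathsf p=-\rho\,\Delta^{-1}\operatorname{div}\operatorname{div}\Pi_R(v\otimes v).$$
The equation for $v$ is a polynomial ODE in finite dimension, and we complexify it as in [6].

Since $\|\partial_tv\|_r\le C(R^2\|v\|_r+R\|v\|_r^2)$, the solution exists on $[-\tau,0]$ with $\tau=cR^{-2}$, and $\|v\|_r\le C$ there. Along a ray $t=-\tau+se^{i\vartheta}$ with $|\vartheta|\le\pi/4$,
$$\tfrac12\tfrac d{ds}\|v\|_r^2\le-\nu\cos\vartheta\,\|\nabla v\|_r^2+C\|v\|_r^2\|\nabla v\|_r.$$
Young's inequality then gives
$$\tfrac d{ds}\|v\|_r^2+\nu\|\nabla v\|_r^2\le C\|v\|_r^4.\tag{9}$$
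Thus there is $T_0>0$, independent of $R$ and $u_0$, such that $V=(v,\mathsf p)$ is holomorphic with $\|V\|_r\le C$ in the sector
$$\Sigma=\{-\tau+se^{i\vartheta}:0<s<T_0,\ |\vartheta|<\pi/4\}.$$
Set $T=T_0/8$ and take $R$ so large that $\tau\le T$.

The divergence of $v$ vanishes and its initial error is $O(R^{-r})$. The momentum residual of $V$ is $(I-\Pi_R)(v\cdot\nabla)v$, whose $L^2(Q)$ norm is at most $CR^{-r}\|v\|_r\|\nabla v\|_r$. By (9) with $\vartheta=0$, the loss of $V$ is $O(R^{-r})$.

*Separation of time.* Fix a large constant $P$. The function $z\mapsto V(e^z-\tau)$ is holomorphic and bounded within distance $\pi/4$ of the interval $[\ln\tau,\ln(T+\tau)]$, which has length $O(\ln R)$. By Bernstein's theorem on analytic functions, polynomials of degree $\kappa$ approximate it on this interval within $C\ln R\,e^{-c\kappa/\ln R}$. For some $\kappa=O(\ln^2R)$ we obtain
$$V_1(\mathbf x,t)=\sum_{i=0}^\kappa\ln^i(t+\tau)\,U_i(\mathbf x),\qquad\sup_{[0,T]}\|V-V_1\|_r\le R^{-P},$$
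where the $U_i$ are real trigonometric polynomials with frequencies at most $R$.

*Polynomial profiles.* For $t=\frac T2(1-\cos(\phi+i\eta))$ with $\phi$ real and $|\eta|\le1$, we have
$$|\operatorname{Im}t|-\operatorname{Re}t\le\tfrac T2\big(\sqrt{\cosh2\eta}-1\big)\le T\eta^2,\qquad|t+\tau|<3T.$$
Hence $\Sigma$ contains the Bernstein ellipse of $[0,T]$ with parameter $e^{c/R}$. Let $I_n$ denote Chebyshev interpolation in $t$ of degree $n=\lceil C'R\ln R\rceil$. If $C'$ is large, then $I_nV$ is within $R^{-P}$ of $V$ in $C^1([0,T];W^{r,2})$. By Markov's inequality, $I_n$ has norm $O(n^3)$ from $C^0$ to $C^1$. So $V_2=I_nV_1$ is within $CR^{4-P}$ of $V$ in the same norm.

Now replace $V_2$ by its Taylor polynomial of degree $n$ in each spatial variable, and call the result $V_3$. Since $n/R\to\infty$, this changes each Fourier mode by $O(e^{-R})$ in $C^2(Q)$. On trigonometric polynomials with frequencies at most $R$, the $C^2$ norm is at most $CR^2\|\cdot\|_r$. For $P$ large, the difference $V_3-V$, its time derivative and its spatial derivatives up to order two are therefore uniformly $O(R^{-r-1})$. As $|v|\le C$ and $|\nabla v|\le CR$, the loss of $V_3$ is $O(R^{-r})$.

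*Size of the networks.* Expanding in $x_2,\dots,x_D$ writes each component of $U_i$ as a sum of $(2R+1)^{D-1}$ products of univariate functions. The operations above act on one variable at a time. Each component of $V_3$ is thus a sum of $O(R^{D-1}\ln^2R)$ products of univariate polynomials of degree at most $n$.

By lem. 3, it is a $C^2(\Omega_T)$ limit of networks with $O(R^{D-1}\ln^2R)$ second-layer neurons and $dn=O(R\ln R)$ axis-aligned first-layer neurons. Taking $R\asymp(N/\ln^2N)^{1/(D-1)}$ gives the upper bound, with $N_1\le N$ for large $N$. □
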